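# Dynamic Consistent $k$-Center Clustering with Optimal Recourse and Approximation Ratio Below 20

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary inserts and deletes points of a metric space, and after each update we may exchange only one of our $k$ centers. How close to the optimal $k$-center radius can we stay? One exchange per update is the least that permits any bounded ratio. Forster and Skarlatos [SODA '25] showed that it suffices for ratio $50$. Earlier, Łącki, Haeupler, Grunau, Rozhoň, and Jayaram [SODA '24] obtained ratio $24$ with one exchange per insertion and two per deletion.

We give a deterministic fully dynamic algorithm with worst-case recourse $1$ and approximation ratio $10+4\sqrt6<19.8$. Its main new ingredient is that each center carries a trail of witness points, one for each distance scale. The witnesses certify the lower bound on the optimum, and they can move without causing recourse. A simpler version of the algorithm has ratio $9$ with one exchange per insertion and two per deletion. Both guarantees hold in every metric space and against an adaptive adversary.

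## 1 Introduction

In the *$k$-center clustering problem*, the input is a finite subset $P$ of a metric space together with an integer $k\ge1$. We must choose at most $k$ points of $P$ as *centers* so that the point farthest from the centers is as close to them as possible. The static problem is well understood. Ratio $2$ is achievable in polynomial time [Gon85, HS86], and every smaller constant is NP-hard [HN79].

In the *fully dynamic* problem, $P$ changes by single insertions and deletions. Rerunning a static algorithm after each update may replace all $k$ centers. This is undesirable when the centers represent facilities, or feed a computation that is expensive to repeat. *Consistent clustering* therefore limits the *recourse*, which is the number of centers exchanged after an update.

Recourse $1$ is unavoidable, since a sufficiently remote new point must become a center and a deleted point cannot remain one. This paper studies the approximation ratio achievable at that minimum.

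### 1.1 Related Work

The study of consistent clustering began with the insertion-only results of Lattanzi and Vassilvitskii [LV17]. Fichtenberger, Lattanzi, Norouzi-Fard, and Svensson [FLNS21] sharpened them for $k$-median. For fully dynamic $k$-center, the following two theorems are the closest to our work.

**Theorem 1.1** (Łącki, Haeupler, Grunau, Rozhoň, and Jayaram [ŁHG+24]). *A $24$-approximate $k$-center solution can be maintained deterministically with recourse at most $1$ per insertion and at most $2$ per deletion.*

**Theorem 1.2** (Forster and Skarlatos [FS25]). *A $50$-approximate $k$-center solution can be maintained deterministically with recourse at most $1$ per insertion or deletion.*

Forster and Skarlatos also obtain ratio $6$ when all updates are insertions or all are deletions. For insertions only, Grilnberger and Skarlatos [GS26b] improved on the ratio $6$, and showed that ratios below $\sqrt2$ require worst-case recourse $k$.

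Subsequent fully dynamic work has concentrated on running time. Grilnberger and Skarlatos [GS26a] reduced the update time of Theorem 1.2 from $O(nk)$ to $O(n\log n)$, where $n=|P|$, keeping its ratio and recourse. They also gave a randomized algorithm with $\tilde O(k)$ worst-case update time, constant ratio, and constant worst-case recourse. Against an oblivious adversary, Bhattacharya, Costa, Farokhnejad, Lattanzi, and Parotsidis [BCF+25] obtain ratio $8$ with at most two exchanges per update in expectation. In the same model they obtain ratio $20$ with $\tilde O(k)$ update time and constant recourse, both expected and amortized.

**Motivation and Open Question.** Going from Theorem 1.1 to Theorem 1.2 saves one exchange per deletion, but more than doubles the ratio. This suggests the following question.

> *Can a deterministic fully dynamic algorithm with worst-case recourse $1$ match or beat the ratio $24$ known for recourse $2$?*

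### 1.2 Our Contributions

Our main result shows that it can.

**Theorem 1.3.** *In every metric space and for every $k\ge1$, a deterministic algorithm maintains centers $S\subseteq P$ under insertions and deletions with the following guarantees:*

- *The approximation ratio is at most $10+4\sqrt6<19.8$ at all times.*
- *Every update has recourse at most $1$.*

**Comparison with Theorems 1.1 and 1.2.** Theorem 1.3 has the optimal recourse of Theorem 1.2 and a smaller ratio than both earlier theorems. Its worst-case update time is $O(nk(1+\log\Delta))$, where $\Delta$ is the aspect ratio. This is a logarithmic factor more than in [FS25]. Like [FS25], and unlike [ŁHG+24], we work with a given value of $k$. We do not determine the optimal ratio for recourse $1$.

The same method also improves the ratio of Theorem 1.1 at its own recourse bounds.

**Theorem 1.4.** *In every metric space and for every $k\ge1$, a deterministic algorithm maintains centers $S\subseteq P$ under insertions and deletions with the following guarantees:*

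- *The approximation ratio is at most $9$ at all times.*
- *Every insertion has recourse at most $1$, and every deletion has recourse at most $2$.*

Several ingredients come from earlier work. Geometrically increasing radii go back to the doubling algorithm of Charikar, Chekuri, Feder, and Motwani [CCFM97]. Zombie clusters, the shifting of centers along a path, and the reassignment performed when no path exists are due to [FS25]. Our Replacing Operation is an adaptation of their procedure, and we also follow them in moving a single current level up and down. The two rank functions of [ŁHG+24] already separate the control of the ratio from the control of the recourse. What we add are the trails, the zones they define, and the idle clusters, which together replace the merging of clusters in [FS25].

### 1.3 Structure of the Paper

Section 2 explains the ideas, and Section 3 fixes notation. Section 4 proves Theorem 1.3. Section 5 modifies one step of that algorithm to prove Theorem 1.4.

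## 2 Technical Overview

### 2.1 Approximation Ratio

We use radii $r_j=\lambda^j$ and a current level $\delta$. Suppose that $P$ contains $k+1$ points with pairwise distances greater than $r_{\delta-1}$, and that every point is within $\alpha r_\delta$ of a center. Then the ratio is at most $2\alpha\lambda$.

In [FS25], the centers themselves are $k$ of these separated points. Two nearby centers are therefore handled by merging their entire clusters. This leads to $\alpha=\lambda=5$.

We instead let a cluster choose one of its points as a new *witness* when the level rises, while its center stays in place. The cluster then takes over the points within $r_\delta$ of the witness. Because the witness lies in the old cluster, the diameter bound grows only by $r_\delta$.

### 2.2 State of the Algorithm

Two difficulties arise once witnesses differ from centers. First, a deletion can reduce the optimum by an arbitrary factor, and the old centers must then be good at a much smaller scale. Second, a point might be the center of one cluster and the witness of another, so that deleting it would require two repairs.

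To address both, each cluster remembers its witnesses at all lower levels. We call this sequence its *trail*. The union of the balls around these witnesses, each with the radius of its own level, is the *zone* of the cluster. New centers are placed outside the existing zones, so the witnesses stay separated at every level at once. Trails are kept disjoint, so a deletion damages at most one cluster.

There are three kinds of clusters. A *regular* cluster can accept any point of its zone. An *idle* cluster has no members and no witness at the current level. It can be discarded, or made regular without recourse. A *zombie* cluster, as in [FS25], serves a set of points that lost its center, and it cannot accept further points while doing so.

### 2.3 Point Updates

An update leaves one set of small diameter without a cluster. We first hand as many of its points as possible to regular and idle clusters. The remainder is handled by the path argument of [FS25], which opens at most one center. If there are now $k+1$ clusters, we raise the level until one is idle and discard it.

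The ratio comes from a short recurrence. Suppose that a cluster enters level $\delta$ with diameter at most $ar_\delta$, zone included.

1. The ball around its new witness raises the diameter to at most $(a+1)r_\delta$.
2. If its members are later passed to a zombie center, they are within $(a+2)r_\delta$ of that center.
3. Together with the zone of that center, they have diameter at most $(a+3)r_\delta$.

The assumption holds again at the next level if $a\lambda=a+3$. The ratio is then $2\lambda(a+2)=2a+10+12/a$. The choice $a=3$, $\lambda=2$ gives $20$, and the best choice is $a=\sqrt6$.

## 3 Preliminaries

Let $(\mathcal X,d)$ be a metric space and let $P\subseteq\mathcal X$ be the current finite point set. The optimal radius is
$$R^*=\min_{S\subseteq P,\ |S|\le k}\ \max_{p\in P}d(p,S).$$

If an update changes the centers from $S_{\rm old}$ to $S$, its *recourse* is $\max\{|S_{\rm old}\setminus S|,\ |S\setminus S_{\rm old}|\}$. A center deleted by the adversary counts as removed. When both sets have size $k$, this is half the size of their symmetric difference, as in [FS25].

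We write $B(x,r)=\{y\in\mathcal X:d(x,y)\le r\}$. Balls are subsets of $\mathcal X$, so they do not change when $P$ does. The algorithms only test points of $P$ for membership in them. We set $\operatorname{diam}(\emptyset)=0$.

**Lemma 3.1** ([Gon85, HS86]). *If $P$ contains $k+1$ points with pairwise distances greater than $r$, then $r<2R^*$.*

*Proof.* Two of these points are within $R^*$ of the same optimal center, and hence within $2R^*$ of each other. ∎

Fix parameters $a\ge1$ and $\lambda>1$, and let $r_j=\lambda^j$ for $j\in\mathbb Z$.

**Definition 3.2** (Tight set). A set $Y\subseteq\mathcal X$ is *$(w,j)$-tight* if
$$\operatorname{diam}\bigl(\{w\}\cup(Y\setminus B(w,r_j))\bigr)\le ar_j.$$

**Lemma 3.3.**

1. *Every subset of a $(w,j)$-tight set is $(w,j)$-tight.*
2. *If $w\in Y$ and $\operatorname{diam}(Y)\le ar_j$, then $Y\cup B(w,r_j)$ is $(w,j)$-tight.*
3. *A $(w,j)$-tight set has diameter at most $(a+1)r_j$.*

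*Proof.* The first two statements follow directly from the definition. For the third, take two points of the set. If both lie in $B(w,r_j)$, their distance is at most $2r_j\le(a+1)r_j$. If neither does, it is at most $ar_j$. If exactly one does, the triangle inequality through $w$ bounds it by $r_j+ar_j$. ∎

## 4 Fully Dynamic Consistent $k$-Center Clustering

This section proves the following precise form of Theorem 1.3. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest distances between distinct points that are ever in $P$ at the same time, and let $\Delta=d_{\max}/d_{\min}$.

**Theorem 4.1.** *Under insertions and deletions, Algorithm 1 deterministically maintains a set $S\subseteq P$ of size $\min\{k,|P|\}$ with the following properties:*

- *Every point of $P$ is within $(10+4\sqrt6)R^*$ of $S$.*
- *Every update has recourse at most $1$ and takes $O(|P|\,k\,(1+\log\Delta))$ time.*

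Throughout this section,
$$a=\sqrt6,\qquad \lambda=1+\tfrac{\sqrt6}{2},\qquad\text{so that}\qquad a\lambda=a+3.$$

The *state* consists of a level $\delta\in\mathbb Z$ and a family of clusters. Each cluster $i$ has:

- a *type*, which is regular, zombie, or idle;
- a *center* $c_i$, which never changes while the cluster exists;
- a set $C_i\subseteq P$ of *members*, which need not contain $c_i$;
- a *trail* of *witnesses* $(w_i^j)_{j\le h_i}$, where $h_i=\delta-1$ if $i$ is idle and $h_i=\delta$ otherwise.

The output $S$ is the set of centers of all clusters, including the idle ones. For $j\le h_i$, define
$$Z_i^j=\bigcup_{\ell\le j}B(w_i^\ell,r_\ell).$$
The *zone* of cluster $i$ is $Z_i^{h_i}$. It contains every point of the trail. If the trail is constant, then $Z_i^j=B(c_i,r_j)$.

A point of $P$ is *free* if it lies in no zone. It is *unassigned* if it is a member of no cluster. We call the state *valid* if it satisfies the following three invariants.

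**Invariant 1 (trails).** All witnesses belong to $P$, and $w_i^j=c_i$ for all sufficiently small $j$. No point lies on the trails of two different clusters. For $i\ne i'$ and $j\le\min\{h_i,h_{i'}\}$, we have $d(w_i^j,w_{i'}^j)>r_j$.

**Invariant 2 (zones).** For every cluster $i$ and every $j\le h_i$, the set $Z_i^j$ is $(w_i^j,j)$-tight.

**Invariant 3 (members).** The member sets are pairwise disjoint, and:

- If $i$ is idle, then $C_i=\emptyset$.
- If $i$ is regular, then $C_i\cup Z_i^\delta$ is $(w_i^\delta,\delta)$-tight.
- If $i$ is a zombie, then its trail is constant, $\operatorname{diam}(C_i)\le(a+1)r_\delta$, and every member is within $(a+2)r_\delta$ of $c_i$.

A valid state is *complete* if no point is unassigned. A complete state is *settled* if it has exactly $k$ clusters and some point of $P$ lies outside $\bigcup_i Z_i^{\delta-1}$. Every update that leaves $|P|>k$ will end in a settled state.

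### 4.1 Fully Dynamic Algorithm

We use three elementary steps. To *open* a cluster at $p$ is to create a cluster with center $p$ and a constant trail. To *close* a cluster is to discard it, leaving its members unassigned. To *activate* an idle cluster $i$ at $q$ is to set $w_i^\delta=q$ and make $i$ regular. Only opening and closing change $S$.

#### 4.1.1 Preprocessing Phase

While $|P|\le k$, we output $S=P$ and keep no state.

When an insertion raises $|P|$ from $k$ to $k+1$, let $\delta$ be the largest integer for which $r_\delta$ is smaller than all pairwise distances of these $k+1$ points. Each of the $k$ old points forms a regular cluster with a constant trail and with itself as the only member. This is a complete state for the old point set, and it has the same centers as before. We then process the insertion as described below.

A nonempty initial point set is loaded by inserting its points one at a time.

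#### 4.1.2 Point Updates

Updates are built from five operations.

**Absorbing Operation.** Call a point *loose* if it is unassigned or is a member of a zombie cluster. Apply the following rules until neither applies.

- **A1.** If a loose point $q$ lies in the zone of a regular cluster $i$, move $q$ to $C_i$.
- **A2.** Suppose a loose point $q$ lies in the zone of an idle cluster, but in no zone of a regular or zombie cluster. If $q$ is on a trail, let $i$ be the cluster of that trail. Otherwise, let $i$ be any idle cluster whose zone contains $q$. Activate $i$ at $q$ and move $q$ to $C_i$.

**Replacing Operation.** Let $C_0$ be the set of unassigned points, where $0$ is not the index of any cluster. If $C_0=\emptyset$, do nothing. Otherwise, form a directed graph whose nodes are $0$ and the zombie clusters. There is an arc from a node $i$ to a zombie $i'$ if some point of $C_i$ is within $r_\delta$ of $c_{i'}$. Let $\mathcal R$ be the set of nodes reachable from $0$, including $0$.

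- **R1.** Suppose that $C_i$ contains a free point for some $i\in\mathcal R$. Take a simple path $0=i_0,i_1,\dots,i_t$, possibly with $t=0$, and a free point $p\in C_{i_t}$. Simultaneously for $s=1,\dots,t$, replace the member set of $i_s$ by the old set $C_{i_{s-1}}$. Open a zombie cluster at $p$ whose member set is the old set $C_{i_t}$.
- **R2.** Otherwise, reassign each point of $\bigcup_{i\in\mathcal R}C_i$ to a zombie in $\mathcal R$ whose center is within $r_\delta$ of it. Then make all zombies in $\mathcal R$ regular.

**Increasing Operation.** This is applied only to a complete state without idle clusters. Let $C_i^{\rm old}$ denote the current member sets. Increase $\delta$ by one, make all clusters idle, and make all points unassigned. The trails are unchanged. While there is an unassigned point $q$, do the following.

- **I1.** If $q$ lies in the zone of a regular cluster $i$, add $q$ to $C_i$.
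- **I2.** Otherwise, let $i$ be the cluster whose trail contains $q$ if there is one, and the cluster with $q\in C_i^{\rm old}$ if there is none. Activate $i$ at $q$. Its members are $q$ and all still unassigned points of $C_i^{\rm old}$.

**Decreasing Operation.** While $P\subseteq\bigcup_iZ_i^{\delta-1}$, repeat the following round. Decrease $\delta$ by one, discard all witnesses above the new level, and make every cluster regular. Then reassign every point of $P$ to a cluster whose zone contains it.

**Refilling Operation.** This is applied directly after the Decreasing Operation. Choose $p\in P\setminus\bigcup_iZ_i^{\delta-1}$.

- **F1.** If $p$ is on no trail, open an idle cluster at $p$.
- **F2.** Otherwise, $p=w_i^\delta$ for a regular cluster $i$. Discard this witness and make $i$ idle. Open a regular cluster at $p$, and transfer the former members of $i$ to it.

The analysis below shows that every choice required by these rules exists. Algorithm 1 combines the operations. It is used for updates after which $|P|>k$.

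```text
Algorithm 1: fully dynamic k-center with recourse 1

Insert(x):
    add x to P as an unassigned point
    Absorbing Operation
    Replacing Operation
    Balance()

Delete(x):
    remove x from P and from its member set
    if x lies on the trail of a cluster: close that cluster
    Absorbing Operation
    Replacing Operation
    Balance()

Balance():
    if there are k+1 clusters:
        while no cluster is idle: Increasing Operation
        close one idle cluster
    else if there are k-1 clusters:
        Decreasing Operation
        Refilling Operation
    Decreasing Operation
```

### 4.2 Analysis of the Fully Dynamic Algorithm

We first check the elementary steps, then the five operations, and finally an entire update.

#### 4.2.1 Auxiliary Results

Closing a cluster preserves validity. So does removing a point from a member set, by Lemma 3.3(1). Adding to a regular cluster an unassigned point of its own zone also preserves validity, since $C_i\cup Z_i^\delta$ does not change. We use these three facts without further comment.

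**Lemma 4.2.** *In a valid state, each of the following steps preserves Invariants 1 and 2.*

1. *Opening a regular or zombie cluster at a free point $p$.*
2. *Opening an idle cluster at a point $p\in P\setminus\bigcup_iZ_i^{\delta-1}$ that is on no trail.*
3. *Activating an idle cluster $i$ at a point $q\in P$, provided that $q$ lies in no zone of a non-idle cluster, $q$ is on no other cluster's trail, and $\operatorname{diam}(Z_i^{\delta-1}\cup\{q\})\le ar_\delta$.*

*Proof.* In the first two cases, $p$ is on no existing trail. Moreover, $p\notin B(w_i^j,r_j)$ for every level $j$ at which both cluster $i$ and the new cluster have a witness. This gives Invariant 1. The ball $B(p,r_j)$ is $(p,j)$-tight, which gives Invariant 2.

In the third case, the only new witness is $w_i^\delta=q$. Every other witness of level $\delta$ belongs to a non-idle cluster, whose zone contains the ball of radius $r_\delta$ around that witness. Hence $q$ is farther than $r_\delta$ from each of them. The trails stay disjoint by assumption, so Invariant 1 holds. Finally, $Z_i^\delta=Z_i^{\delta-1}\cup B(q,r_\delta)$ is $(q,\delta)$-tight by Lemma 3.3(2). ∎

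#### 4.2.2 Proof of the Invariants

**Lemma 4.3.** *The Absorbing Operation terminates, preserves validity, and creates no unassigned points. Afterwards, every loose point is free or is within $r_\delta$ of a zombie center.*

*Proof.* Each application of a rule moves one loose point to a regular cluster, so the operation terminates and creates no unassigned points. Rule A1 preserves validity.

Consider A2. If $q$ is on a trail, then it lies in the zone of that trail's cluster, which must therefore be idle. Thus, in either case, the chosen cluster $i$ is idle, $q\in Z_i^{\delta-1}$, and $q$ is on no other cluster's trail. Invariant 2 and Lemma 3.3(3) give
$$\operatorname{diam}(Z_i^{\delta-1})\le(a+1)r_{\delta-1}\le ar_\delta.$$
So Lemma 4.2(3) applies. Since $C_i=\{q\}\subseteq Z_i^\delta$, Invariant 3 for cluster $i$ follows from Invariant 2.

At termination, a loose point lies in no regular zone because A1 does not apply. If it is not free, then it lies in a zombie zone because A2 does not apply. The zone of a zombie $i$ is $B(c_i,r_\delta)$. ∎

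**Lemma 4.4.** *Suppose the state is valid and the set of unassigned points has diameter at most $(a+1)r_\delta$. Then the Absorbing Operation followed by the Replacing Operation produces a complete state. No cluster is closed and at most one is opened. If no point was unassigned, none is opened.*

*Proof.* Apply Lemma 4.3 to the Absorbing Operation. If $C_0=\emptyset$ afterwards, we are done. Otherwise, the set $C_i$ of every node of the graph has diameter at most $(a+1)r_\delta$. For node $0$ this follows from the hypothesis, and for zombies it is part of Invariant 3.

In case R1, these sets are only passed between clusters. The set received by $i_s$ contains a point within $r_\delta$ of $c_{i_s}$, because $(i_{s-1},i_s)$ is an arc. All of its points are therefore within $(a+2)r_\delta$ of $c_{i_s}$. The set received by the new cluster contains the center $p$, so its points are within $(a+1)r_\delta$ of $p$. Thus Invariant 3 holds, and Lemma 4.2(1) gives the other two invariants. Each old set $C_{i_0},\dots,C_{i_t}$ is given to exactly one cluster, so the state is complete.

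In case R2, let $q\in C_i$ with $i\in\mathcal R$. This point is loose and not free. By Lemma 4.3, it is within $r_\delta$ of the center of some zombie $i'$. Then $(i,i')$ is an arc, so $i'\in\mathcal R$. Hence the reassignment is possible, and it leaves no point unassigned. Afterwards, each cluster $i$ in $\mathcal R$ satisfies $C_i\subseteq B(c_i,r_\delta)=Z_i^\delta$. By Invariant 2, it meets the condition for a regular cluster. No trail has changed. ∎

**Lemma 4.5.** *Applied to a complete state without idle clusters, the Increasing Operation produces a complete state with the same centers.*

*Proof.* Let $\delta$ denote the new level, and put $Y_i=C_i^{\rm old}\cup Z_i^{\delta-1}$. We first show that
$$\operatorname{diam}(Y_i)\le ar_\delta.\tag{1}$$
If $i$ was regular, Invariant 3 and Lemma 3.3(3) give $\operatorname{diam}(Y_i)\le(a+1)r_{\delta-1}\le ar_\delta$.

If $i$ was a zombie, then $Z_i^{\delta-1}=B(c_i,r_{\delta-1})$. Two points of this ball are within $2r_{\delta-1}$ of each other, and two old members are within $(a+1)r_{\delta-1}$. By the triangle inequality through $c_i$, the distance between an old member and a point of the ball is at most
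$$(a+2)r_{\delta-1}+r_{\delta-1}=(a+3)r_{\delta-1}=ar_\delta.$$
This proves (1).

The state at the start of the loop is valid, since all clusters are idle and no trail has changed. Rule I1 preserves validity.

Consider an application of I2. We claim that the chosen cluster $i$ is idle. There are no zombies during the loop, so it suffices to show that $i$ is not regular. If $q$ is on the trail of $i$, then $q$ is in its zone, and $i$ is not regular because I1 did not apply. Otherwise $q\in C_i^{\rm old}$, and an earlier activation of $i$ would already have assigned $q$. This proves the claim.

In both cases $q\in Y_i$. Also, $q$ is on no other cluster's trail and lies in no zone of a non-idle cluster. By (1), Lemma 4.2(3) applies. After the activation,
$$C_i\cup Z_i^\delta\subseteq Y_i\cup B(q,r_\delta).$$
The right-hand side is $(q,\delta)$-tight by (1) and Lemma 3.3(2). Hence Invariant 3 holds as well.

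Every iteration assigns at least one point and unassigns none, so the loop ends in a complete state. ∎

**Lemma 4.6.** *Applied to a complete state with fewer than $|P|$ clusters, the Decreasing Operation terminates. The resulting state is complete, has the same centers, and has a point of $P$ outside $\bigcup_iZ_i^{\delta-1}$.*

*Proof.* Before a round, every cluster has a witness at level $\delta-1$. So every trail reaches the new level, as is required of a regular cluster. Truncating trails preserves Invariants 1 and 2. By the loop condition, the new zones cover $P$, so all points can be assigned. Then $C_i\subseteq Z_i^\delta$ at the new level, and Invariant 3 follows from Invariant 2.

For termination, take a point $p\in P$ that is not a center. For all sufficiently small $j$, every cluster satisfies $Z_i^j=B(c_i,r_j)$ and $r_j<d(p,c_i)$. Hence the loop condition eventually fails. ∎

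**Lemma 4.7.** *Applied to a complete state with a point of $P$ outside $\bigcup_iZ_i^{\delta-1}$, the Refilling Operation opens one cluster, closes none, and produces a complete state.*

*Proof.* Case F1 follows from Lemma 4.2(2).

Suppose instead that $p$ is on the trail of cluster $i$. All witnesses of $i$ below level $\delta$ lie in $Z_i^{\delta-1}$. So $p=w_i^\delta$, and $p$ occurs nowhere else on the trail. In particular, $i$ is neither idle nor a zombie, as F2 asserts.

Once this witness is discarded, $p$ is free. Indeed, it lies outside every set $Z_{i'}^{\delta-1}$, and by Invariant 1 it is farther than $r_\delta$ from every remaining witness of level $\delta$. Thus Lemma 4.2(1) applies.

The members and the zone $B(p,r_\delta)$ of the new cluster are contained in the former set $C_i\cup Z_i^\delta$, which was $(p,\delta)$-tight. This gives Invariant 3, and no point is left unassigned. ∎

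**Lemma 4.8.** *Let $|P|>k$, and consider a complete state with $m\in\{k-1,k,k+1\}$ clusters. Then* Balance *terminates in a settled state. It closes one cluster if $m=k+1$, opens one if $m=k-1$, and makes no other change to the centers.*

*Proof.* Suppose $m=k+1$. By Lemma 4.5, the state remains complete during the while loop. If no cluster is idle, there are at least two witnesses of level $\delta$, and so $r_\delta<\operatorname{diam}(P)$. Since $\delta$ rises in each iteration, the loop ends. Closing an idle cluster leaves no point unassigned.

If $m=k-1$, apply Lemmas 4.6 and 4.7.

In every case we reach a complete state with $k$ clusters. By Lemma 4.6, the final Decreasing Operation makes it settled. ∎

**Lemma 4.9.** *Every update has recourse at most $1$. If $|P|>k$ after the update, the resulting state is settled.*

*Proof.* We use induction on the updates. If $|P|\le k$ both before and after the update, then $S=P$ changes by one point. If a deletion reduces $|P|$ from $k+1$ to $k$, the old and new center sets are $k$-subsets of the same $(k+1)$-set. The recourse is at most $1$ in both situations.

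Now suppose $|P|>k$ after the update. By induction or by Section 4.1.1, the update starts from a complete state with $k$ clusters.

*Insertion.* Adding $x$ preserves validity, and $x$ is the only unassigned point. Lemma 4.4 yields a complete state after opening at most one cluster. If one was opened, Balance closes one. Otherwise the centers do not change.

*Deletion.* By Invariant 1, the point $x$ lies on at most one trail. If it lies on none, the state stays complete, and no cluster is opened or closed.

Otherwise, closing the cluster of that trail restores validity. The unassigned points are the remaining members of that cluster. By Invariant 3 and Lemma 3.3(3), their diameter is at most $(a+1)r_\delta$, whatever the type of the cluster was. Lemma 4.4 then yields a complete state with $k-1$ or $k$ clusters. Exactly one cluster is opened, either by the Replacing Operation or by Balance, and no further cluster is closed.

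In all cases, Lemma 4.8 shows that the final state is settled. At most one cluster is opened and at most one is closed. This count includes the loss of a deleted center, since a center lies on its own trail. ∎

#### 4.2.3 Analysis of the Update Time and Finishing the Proof of Theorem 4.1

**Lemma 4.10.** *An update takes $O(nkL)$ time, where $n=|P|$ and $L=1+\log\Delta$.*

*Proof.* We first bound the range of $\delta$.

- The preprocessing chooses a level with $d_{\min}/\lambda\le r_\delta<d_{\max}$.
- The level rises only when two witnesses are farther apart than $r_\delta$, and so only when $r_\delta<d_{\max}$.
- The level falls to $j$ only when fewer than $n$ sets $Z_i^j$ cover $P$. One of them then contains two points of $P$, so $(a+1)r_j\ge d_{\min}$.

Thus $\delta$ stays in an interval of $O(L)$ integers. Trails are constant when created and are extended only at the current level. Each can therefore be stored as its center together with $O(L)$ witnesses.

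At the start of an update, we tabulate whether $p\in Z_i^j$ for all points, clusters, and stored levels. Scanning each trail upwards, this takes $O(nkL)$ time. On the constant part of a trail, membership is a single distance comparison. Every membership test now takes constant time, and an activation extends the table in $O(n)$ time.

The Absorbing Operation examines each loose point once, in $O(k)$ time. After each of its $O(k)$ activations, it spends $O(n)$ time moving the loose points of the new zone. Its total is $O(nk)$. Building and searching the graph of the Replacing Operation also takes $O(nk)$ time. The same bound holds for the Refilling Operation, for one Increasing Operation, and for one round of the Decreasing Operation. An update performs $O(L)$ of these steps. ∎

*Proof of Theorem 4.1.* Lemmas 4.9 and 4.10 give the recourse and the update time. If $|P|\le k$, then $S=P$ and there is nothing more to prove.

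Otherwise the state is settled. Its $k$ centers are distinct points of $P$ by Invariant 1. Take $p\in P\setminus\bigcup_iZ_i^{\delta-1}$. The point $p$ and the $k$ witnesses of level $\delta-1$ have pairwise distances greater than $r_{\delta-1}$. Lemma 3.1 gives $r_{\delta-1}<2R^*$.

Every $q\in P$ is a member of a regular or zombie cluster $i$. If $i$ is regular, both $q$ and $c_i$ belong to the tight set $C_i\cup Z_i^\delta$, so $d(q,c_i)\le(a+1)r_\delta$. If $i$ is a zombie, Invariant 3 gives $d(q,c_i)\le(a+2)r_\delta$. Therefore
$$d(q,S)\le(a+2)\lambda\,r_{\delta-1}<2\lambda(a+2)R^*=(2+\sqrt6)^2R^*=(10+4\sqrt6)R^*.\qquad∎$$

## 5 Fully Dynamic Consistent $k$-Center Clustering with Recourse Two

The members of a regular cluster split into two sets of small diameter. When a deletion may open two clusters, each set can receive its own center, and zombies are no longer needed. This gives the following precise form of Theorem 1.4.

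**Theorem 5.1.** *Under insertions and deletions, a set $S\subseteq P$ of size $\min\{k,|P|\}$ can be maintained deterministically with the following properties:*

- *Every point of $P$ is within $9R^*$ of $S$.*
- *The recourse is at most $1$ per insertion and at most $2$ per deletion, and every update takes $O(|P|\,k\,(1+\log\Delta))$ time.*

In this section,
$$a=2,\qquad\lambda=\tfrac32,\qquad\text{so that}\qquad a\lambda=a+1.$$
We keep the state and the invariants of Section 4, but use only regular and idle clusters.

### 5.1 Algorithm with Recourse Two

The preprocessing and the treatment of $|P|\le k$ are unchanged. An update begins as in Algorithm 1. We add or remove $x$, and after a deletion we close the cluster whose trail contains $x$, if there is one. We then split the unassigned points into two sets.

- After an insertion, $U_1=\{x\}$ and $U_2=\emptyset$.
- After a deletion that closes a regular cluster $i$, we take $U_1=C_i\cap B(w_i^\delta,r_\delta)$ and $U_2=C_i\setminus B(w_i^\delta,r_\delta)$.
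- After any other deletion, $U_1=U_2=\emptyset$.

The update is finished as follows.

```text
Algorithm 2: finishing an update with recourse 2

for s = 1, 2:
    Absorbing Operation
    if U_s still contains an unassigned point p:
        open a regular cluster at p whose members are
        the unassigned points of U_s
Balance()
```

### 5.2 Analysis of the Algorithm with Recourse Two

Lemmas 4.2, 4.3, and 4.5–4.8 remain true for states without zombies. Their proofs use the identity $a\lambda=a+3$ only in the zombie case of inequality (1). Everywhere else they need only $a\ge1$ and $a+1\le a\lambda$.

**Lemma 5.2.** *Suppose an update starts from a complete state with $k$ clusters and no zombies, and leaves $|P|>k$. Then it ends in a settled state without zombies. Its recourse is at most $1$ for an insertion and at most $2$ for a deletion.*

*Proof.* No step creates a zombie. As in Lemma 4.9, the state is valid when Algorithm 2 starts.

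Both $U_1$ and $U_2$ have diameter at most $2r_\delta=ar_\delta$. This needs an argument only when a regular cluster was closed. In that case $U_1$ lies in a ball of radius $r_\delta$, and the bound for $U_2$ follows from the tightness in Invariant 3.

Since there are no zombies, Lemma 4.3 shows that a point $p$ left unassigned by the Absorbing Operation is free. By Lemma 4.2(1), opening a cluster at $p$ preserves Invariants 1 and 2. The members and the zone of this cluster lie in $U_s\cup B(p,r_\delta)$, which is $(p,\delta)$-tight by Lemma 3.3(2). Hence Invariant 3 holds too. After both iterations, the state is complete.

An insertion opens at most one cluster in the loop. If it does, Balance closes one.

A deletion that closes no cluster at the start changes no center. Any other deletion closes one cluster and then opens zero, one, or two in the loop. Balance respectively opens one cluster, changes no center, or closes one cluster. In total, at most two clusters are opened and at most two are closed.

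In every case Lemma 4.8 applies, so the final state is settled. ∎

*Proof of Theorem 5.1.* Updates that leave $|P|\le k$ are handled as in Lemma 4.9. For all other updates, the recourse bounds follow by induction from Lemma 5.2. The proof of Lemma 4.10 gives the update time.

In a settled state, $r_{\delta-1}<2R^*$, as in the proof of Theorem 4.1. Every point $q\in P$ is a member of a regular cluster, and so
$$d(q,S)\le(a+1)r_\delta=\tfrac92\,r_{\delta-1}<9R^*.\qquad∎$$
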